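# Partially Observable Semi-Markov Decision Problems: Sharp Approximation and Estimation Errors for the Optimal Average Reward

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Policy gradient methods for a partially observable semi-Markov decision process (POSMDP) make two approximations: they introduce a small discount rate, and they search among controllers with finite memory. In discrete time, neither approximation changes the optimal value in the limit. We determine what they cost in semi-Markov time, with no mixing or recurrence assumption. The optimal discounted value of every finite-state POSMDP converges as the discount rate vanishes. This limit, the optimal average reward and the finite-memory value lie within a factor $\rho$ of one another, where $\rho$ measures how badly the observations determine the mean holding times. If the holding times are observed, even with zero-mean noise, then $\rho=1$ and the three values coincide. For $\rho>1$, either approximation can lose a factor arbitrarily close to $\rho$. No other method does better: even an algorithm that knows the model and runs forever cannot converge to the optimal average reward within a factor smaller than $\rho$.

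**key words:** *semi-Markov decision processes, partial observation, average reward, vanishing discount, finite-state controllers, approximation and estimation errors*

## 1. Introduction

In a semi-Markov decision process, the time between consecutive decisions is random and depends on the state. If the state is hidden, the controller may therefore be uncertain about how much time has passed. This paper studies the effect of that uncertainty on the average reward problem.

Let $\mathcal S=\{1,\dots,N\}$ be the state space and $\mathcal U$ a finite action set. The observation space $\mathcal Y$ is any standard Borel space, so an observation may contain a real-valued measurement of time. The initial state $x_0$ has law $p$. Given the past and $(x_k,u_k)=(i,u)$, the next state, observation and holding time $(x_{k+1},y_{k+1},\tau_{k+1})$ have a joint law $Q(\cdot\mid i,u)$. Our notation is as follows.

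- $t_k=\tau_1+\dots+\tau_k$ is the time of decision $k$.
- $g(i,u)$ is the reward rate, and $g(t)=g(x_k,u_k)$ for $t_k\le t<t_{k+1}$.
- $R(T)=\int_0^Tg(t)\,dt$ is the reward collected by time $T$.
- $\bar\tau(i,u)$ is the mean holding time, and $G(i,u)=g(i,u)\bar\tau(i,u)$.

A policy $\sigma$ draws $u_k$ from a distribution that depends measurably on $(u_0,y_1,\dots,u_{k-1},y_k)$. As in the POSMDP of Vien, Lee and Chung [1], it learns about the holding times only through the observations. Its average reward and the optimal average reward are

$$J(\sigma)=\liminf_{T\to\infty}\frac1TE_\sigma R(T),\qquad J^*=\sup_\sigma J(\sigma).\tag{1}$$

The optimal discounted value at rate $\beta>0$ is

$$V_\beta=\sup_\sigma E_\sigma\int_0^\infty\beta e^{-\beta t}g(t)\,dt.\tag{2}$$

A *finite-state controller* has finitely many memory states. It draws $u_k$ from a distribution determined by its memory, and then draws its next memory state from a distribution determined by the memory, $u_k$ and $y_{k+1}$. The policies $\mu(y,u,\theta)$ of [1] are of this kind, with the next action as the memory. We write $J_{\rm fin}$ for the supremum of $J(\sigma)$ over finite-state controllers of all sizes.

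### 1.1 Assumptions

Only two assumptions are made.

**Assumption 1:** There are constants with $0<\nu_0\le\bar\tau(i,u)\le\nu<\infty$ for all $i,u$.

No higher moment of the holding times is required.

**Assumption 2:** $0\le g(i,u)\le1$ for all $i,u$.

Any reward rate can be shifted and scaled into this range. We do not assume that the process is unichain or that it mixes.

## 2. Discounting and Finite Memory

The policy gradient algorithms of Baxter and Bartlett [2], their finite-memory versions [3] and their semi-Markov versions [1] use a discount to optimize the average reward over a class of finite-state controllers. The bounds in [1], [2] concern the gradient at one fixed, mixing policy. They leave a prior question open: as the discount vanishes and the memory grows, do the approximate problems recover the optimal average reward?

For a finite discrete-time POMDP, they do. Rosenberg, Solan and Vieille [4] proved that $V_\beta\to J^*$. Yu and Bertsekas [5] proved that $J_{\rm fin}=J^*$ when the optimal value does not depend on $p$, and Chatterjee, Saona and Ziliotto [6] removed that condition. Thus $J^*$ is the limit of a computable sequence, although no computable rate of convergence exists [7].

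These theorems do not cover a POSMDP. Its average reward is a ratio of total reward to total time, and the denominator depends on hidden states. The closest result is due to Venel and Ziliotto [8], who extend [4] to stage weights determined by the observed history. Their Proposition 2 shows that specially chosen weights depending on the hidden state can raise the value. Yu [9] studies approximation schemes and gradient estimation for POSMDPs. The POMDPs with stage duration in [10] have one duration common to all states. We know of no earlier general convergence theorem for (2), or sharp comparison with (1).

We prove that $V_0=\lim_{\beta\to0}V_\beta$ always exists, that

$$J_{\rm fin}\le J^*\le V_0\le\rho\,J_{\rm fin},$$

and that no algorithm improves on the factor $\rho$.

Several ingredients come from earlier work. The use of invariant measures on beliefs follows [8], [11], [12], and the labels in our finite-state controller adapt the super-supports of [6]. Checking a counter machine by rare random events goes back to Freivalds [13] and to Condon and Lipton [14]. Infinitely many trials with summable failure probabilities are familiar from probabilistic Büchi automata, whose emptiness problem is $\Sigma^0_2$-complete [15].

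## 3. Vanishing Discount in Partially Observable SMDP

**Theorem 1:** Under Assumptions 1 and 2, the limit $V_0=\lim_{\beta\to0}V_\beta$ exists for every initial law.

Appendix A contains the proof. We cannot follow [4] in identifying the limit with $J^*$, because the two can differ. Instead we compare two discount rates directly. We concentrate the smaller rate on a few randomly sampled stretches of decisions, and use compactness to shorten the undiscounted gaps between them.

The limit can be approached by value iteration. Choose a probability measure $\lambda$ on $\mathcal Y$ that dominates all the observation laws, and define matrices $M_u(y)$ by

$$P(x_{k+1}=j,\ y_{k+1}\in dy\mid x_k=i,\ u_k=u)=M_u(y)_{ij}\,\lambda(dy).$$

Let $G_u$ be the column vector $G(\cdot,u)$, and let $D_u=\mathrm{diag}(\bar\tau(\cdot,u))$. For $0\le b\le1/\nu$ and a positively homogeneous function $v$ of nonnegative row vectors, put

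$$\Psi_bv(p)=\max_u\Big\{b\,pG_u+\int v\big(p(I-bD_u)M_u(y)\big)\,\lambda(dy)\Big\}.\tag{3}$$

**Algorithm 1: Vanishing-discount value iteration**

1. Given: a POSMDP with finite $\mathcal Y$ and rational data, and an integer $n\ge1$.
2. Set $\beta=1/(n\nu)$.
3. Evaluate $(\Psi_\beta^{n^2}0)(p)$ by the finite recursion (3), and return it.

The output converges to $V_0$ as $n\to\infty$, by Theorem 1 together with Lemma 1 and (A·3) below.

## 4. Approximation Error

The errors are governed by how well time can be measured from the observations.

**Definition 1:** A *clock* is a measurable function $w:\mathcal U\times\mathcal Y\to\mathbb R$ that is integrable under every $Q(\cdot\mid i,u)$. Its mean is $\bar w(i,u)=E[w(u,y_{k+1})\mid x_k=i,u_k=u]$. The *clock distortion* $\rho$ is the infimum of the numbers $c\ge1$ for which some clock satisfies

$$\bar w(i,u)\le\bar\tau(i,u)\le c\,\bar w(i,u)\qquad\text{for all }i,u.$$

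For finite $\mathcal Y$, $1/\rho$ is the value of a linear program. A constant clock gives $\rho\le\nu/\nu_0$. We have $\rho=1$ in each of the following cases.

- The observation contains the last holding time, exactly or with zero-mean noise.
- Holding times are at most $L$, and the observation contains one bit saying whether the last one exceeded an independent uniform variable on $[0,L]$.
- The mean holding time depends only on the action.

**Theorem 2:** Under Assumptions 1 and 2, for every initial law,

$$J_{\rm fin}\le J^*\le V_0\le\rho\,J_{\rm fin}.$$

The proof is given in Appendix B. The discounted reward of a finite-state controller converges to its average reward, so we obtain the following.

**Corollary 1:** If $\rho=1$, then $J_{\rm fin}=J^*=V_0$. For each $\epsilon>0$, a single finite-state controller is $\epsilon$-optimal for the average reward and for all sufficiently small discount rates.

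For finite $\mathcal Y$ and holding times determined by the observations, this corollary is close to the results of [6], [8]. It also covers real-valued and noisy measurements of time.

Theorem 2 says that the two approximations together cost at most a factor $\rho$. Either one can incur almost all of that cost.

**Theorem 3:** For every $c>1$ and $\epsilon>0$ there are POSMDPs with finite $\mathcal Y$, holding times in $\{1,c\}$, clock distortion $c$ and $J_{\rm fin}>0$ such that, respectively,

(a) $V_0\ge(c-\epsilon)J^*$;

(b) $J^*\ge(c-\epsilon)J_{\rm fin}$.

Appendix C constructs the models. In (a), the error of discounting persists however small $\beta$ becomes. In (b), the error of a policy gradient method persists even with exact gradients, global optimization and arbitrarily large finite memory. Both models contain a hidden component that never changes, so they lie outside the mixing regime of [1]. By Corollary 1, both gaps close once the controller is shown the holding times.

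## 5. Estimation Error

Theorem 3 suggests looking for a better method, such as another form of discount, a richer policy class or a simulation-based estimator. We now show that all of them face the same factor.

Fix a rational $c>1$. Let $\mathcal M_c$ be the class of POSMDPs with finite $\mathcal Y$, rational data, clock distortion $c$, and holding times in $\{1,c\}$ determined by the state and action.

**Definition 2:** An *estimation scheme* is an algorithm, possibly randomized, that takes a model and an integer $n$, halts almost surely, and returns a rational number $\hat J_n$. It has *factor* $c'\ge 1$ on a class if, for every model in the class and every $\epsilon>0$,

$$\Pr\big(J^*-\epsilon\le\hat J_n\le c'J^*+\epsilon\big)\to1\qquad(n\to\infty).$$

The definition imposes no running time and no rate of convergence. A scheme knows the model, so it can simulate as many trajectories as it likes. A guarantee that permits underestimation reduces to this form by rescaling.

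**Theorem 4:** Algorithm 1 has factor $c$ on $\mathcal M_c$, and no estimation scheme has a smaller factor. Moreover, deciding whether $J^*>\vartheta$, given a model in $\mathcal M_c$ and a rational $\vartheta$, is $\Sigma^0_2$-complete.

The proof occupies Appendix D. By Lemma 1, the theorem also holds for exponential holding times with means $1$ and $c$.

The obstruction is stronger than the undecidability known for POMDPs [7]. For a POMDP, consistent schemes exist, and one merely cannot tell when they have become accurate. With two hidden holding times, however close to each other, no consistent scheme exists.

## 6. Conclusion

The discounted value of a finite-state POSMDP always has a limit. Its distance from the optimal average reward, and the loss due to finite memory, are bounded together by the clock distortion. The bound is sharp for each of the two errors, and no algorithm has a better worst-case guarantee.

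For the design of controllers, an unbiased measurement of the holding times suffices to make both approximations exact in the limit. For bounded holding times, one bit per decision is enough. All of these statements are asymptotic, since [7] excludes computable rates even when $\rho=1$.

## Appendix A: Proof of Theorem 1

Write $G_k=G(x_k,u_k)$, $\bar\tau_k=\bar\tau(x_k,u_k)$ and $s_n=\sum_{k<n}\bar\tau_k$. For $0<\beta\le1/\nu$, define

$$W_\beta=\sup_\sigma E_\sigma\sum_{k\ge0}\beta G_k\prod_{j<k}(1-\beta\bar\tau_j).\tag{A·1}$$

**Lemma 1:** (a) $J(\sigma)$ is unchanged if each holding time is replaced by its mean while the law of states and observations is kept. (b) $V_\beta-W_\beta\to0$ as $\beta\to0$.

*Proof:* For each pair $(i,u)$, draw an i.i.d. sequence from $Q(\cdot\mid i,u)$, and let the $m$th use of the pair consume the $m$th term. Let $S^{iu}_m$ be the sum of the first $m$ centered holding times in that sequence, and set $Z_n=\sum_{i,u}\max_{m\le n}|S_m^{iu}|$. By the law of large numbers, $Z_n/n\to0$ almost surely and in $L^1$. Under every policy,

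$$|t_n-s_n|\le Z_n,\qquad\Big|R(t_n)-\sum_{k<n}G_k\Big|\le Z_n.$$

(a) Let $\bar R$ be the cumulative reward with mean holding times. Both $R$ and $\bar R$ are 1-Lipschitz. For $s_n\le T<s_{n+1}$ we therefore have $|R(T)-\bar R(T)|\le2Z_n+2\nu$, with $n\le T/\nu_0$. Divide by $T$ and take expectations.

(b) Put $\phi_\beta(i,u)=E[1-e^{-\beta\tau}\mid i,u]=\beta\bar\tau(i,u)+o(\beta)$. The discounted reward of $\sigma$ equals

$$E_\sigma\sum_ke^{-\beta t_k}g(x_k,u_k)\phi_\beta(x_k,u_k).$$

Fix $H>0$ and let $n=\lceil H/\beta\rceil$. The terms with $k\ge n$ contribute at most $e^{-\nu_0H}+\beta EZ_n$ to this sum, and at most $e^{-\nu_0H}$ to (A·1). For $k<n$,

$$E_\sigma\Big|e^{-\beta t_k}-\prod_{j<k}(1-\beta\bar\tau_j)\Big|\le\beta EZ_n+n\beta^2\nu^2\to0.$$

Hence the two expected sums over $k<n$ differ by $o(1)$, uniformly in $\sigma$. Let $H\to\infty$. □

Let $|\cdot|$ denote the $\ell_1$ norm. Let $\mathcal K$ be the set of positively homogeneous functions $v$ on $\mathbb R_+^N$ such that $0\le v(p+p')-v(p)\le|p'|$ for all $p,p'\ge0$. These functions are 1-Lipschitz, so $\mathcal K$ is compact in the supremum norm over the probability simplex $\Delta$.

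Since $0\le G\le\bar\tau$ and $\int|pM_u(y)|\lambda(dy)=|p|$, the operator $\Psi_b$ maps $\mathcal K$ into itself, and

$$\|\Psi_bv-\Psi_bv'\|\le(1-b\nu_0)\|v-v'\|,\qquad\|\Psi_bv-\Psi_{b'}v\|\le\nu|b-b'|.\tag{A·2}$$

For a sequence $\mathbf b=(b_0,\dots,b_{n-1})$ in $[0,1/\nu]$, let

$$F(\mathbf b)=\sum_{k<n}b_kG_k\prod_{j<k}(1-b_j\bar\tau_j).$$

Backward induction gives $\sup_\sigma E_\sigma F(\mathbf b)=(\Psi_{b_0}\cdots\Psi_{b_{n-1}}0)(p)$. It follows that $W_\beta$, as a function of $p$, is the fixed point of $\Psi_\beta$, and that

$$0\le W_\beta-\Psi_\beta^n0\le(1-\beta\nu_0)^n,\qquad\|W_\beta-W_{\beta'}\|\le\frac{\nu|\beta-\beta'|}{\nu_0\beta}.\tag{A·3}$$

**Lemma 2:** For every $\eta>0$ there is an integer $L$ such that each $\Psi_0^n$ is within $\eta$, uniformly on $\mathcal K$, of some $\Psi_0^{n'}$ with $n'\le L$.

*Proof:* The iterates are 1-Lipschitz self-maps of a compact metric space. By the Arzelà–Ascoli theorem they form a totally bounded family, so finitely many of them form an $\eta$-net. □

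We turn to the theorem. Fix $H>0$, an integer $B\ge H\nu$, and positive integers $m,q$. Put

$$\delta=H/B,\qquad\beta'=\delta/m,\qquad\beta=\delta/(qm).$$

Divide the first $Bqm$ decisions into $B$ blocks, each made of $q$ stretches of length $m$.

*Sampling.* Fix a path. Suppose that $\mathbf b$ sums to $\delta$ over each block. Let $A_j$ and $C_j$ be the sums of $b_k\bar\tau_k$ and $b_kG_k$ over block $j$, so that $0\le C_j\le A_j\le\delta\nu\le1$.

The number $F(\mathbf b)$ results from applying to $0$ a composition of the maps $z\mapsto z+b_k(G_k-\bar\tau_kz)$. These are 1-Lipschitz self-maps of $[0,1]$. Within block $j$, the variable $z$ moves by at most $A_j$. The composition over that block thus differs from $z\mapsto C_j+(1-A_j)z$ by at most $A_j^2$. Consequently,

$$|F(\mathbf b)-\tilde F(\mathbf b)|\le\frac{H^2\nu^2}B,\qquad\text{where }\ \tilde F(\mathbf b)=\sum_jC_j\prod_{i<j}(1-A_i).\tag{A·4}$$

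Now choose one stretch uniformly in each block, independently across blocks and independently of the path. Set $b_k=\beta'$ on the chosen stretches and $b_k=0$ elsewhere. Each $b_k$ has mean $\beta$, and $\tilde F$ is affine in each pair $(A_j,C_j)$. Hence the mean of $\tilde F(\mathbf b)$ over these choices is exactly $\tilde F(\beta,\dots,\beta)$. By (A·3) and two applications of (A·4), some deterministic choice satisfies

$$W_\beta(p)\le\big(\Psi_0^{n_1}\Psi_{\beta'}^m\cdots\Psi_0^{n_B}\Psi_{\beta'}^m0\big)(p)+e^{-\nu_0H}+\frac{2H^2\nu^2}B.$$

Here $n_1,\dots,n_B$ are the lengths of the gaps. The final gap is omitted because $\Psi_00=0$.

*Shortening.* Replace each $\Psi_0^{n_j}$ by the iterate $\Psi_0^{n_j'}$ of Lemma 2, and then by $\Psi_{\beta'}^{n_j'}$. By (A·2), the total error is at most $B\eta+BL\nu\beta'$. What remains is a power of $\Psi_{\beta'}$ applied to $0$, which is at most $W_{\beta'}$. Thus

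$$W_{\delta/(qm)}(p)\le W_{\delta/m}(p)+e^{-\nu_0H}+\frac{2H^2\nu^2}B+B\eta+\frac{LH\nu}m.$$

Take the upper limit as $q\to\infty$, and then the lower limit as $m\to\infty$. By the second inequality of (A·3), restricting the discount rate to these sequences changes neither limit. We obtain

$$\limsup_{\beta\to0}W_\beta(p)\le\liminf_{\beta\to0}W_\beta(p)+e^{-\nu_0H}+\frac{2H^2\nu^2}B+B\eta.$$

Let $\eta\to0$, $B\to\infty$ and $H\to\infty$, in that order, and apply Lemma 1(b). □

## Appendix B: Proof of Theorem 2

The inequality $J_{\rm fin}\le J^*$ is immediate. The discounted reward of $\sigma$ equals $\int_0^\infty\beta^2e^{-\beta T}E_\sigma R(T)\,dT$, whose lower limit as $\beta\to0$ is at least $J(\sigma)$. Hence $J^*\le V_0$. It remains to prove $V_0\le\rho J_{\rm fin}$.

Under a finite-state controller, the memory, state and action form a finite Markov chain. By Lemma 1(a),

$$J(\sigma)=E_\sigma\lim_n\frac{\sum_{k<n}G_k}{s_n}.\tag{A·5}$$

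**Reduction to an exact clock.** The means $\bar w$ of bounded clocks form a linear subspace of $\mathbb R^{\mathcal S\times\mathcal U}$. This subspace is closed, so by truncation it contains the mean of every clock. By compactness, some bounded clock satisfies $\bar w\le\bar\tau\le\rho\bar w$.

Consider a second model with the same law of states and observations, holding times $\bar w$, and reward rates $G/(\rho\bar w)$. It satisfies Assumptions 1 and 2. Mark its values with a prime. Formula (A·1) gives $W_\beta\le\rho W'_\beta$, and (A·5) gives $J'_{\rm fin}\le J_{\rm fin}$. It therefore suffices to prove $V_0\le J_{\rm fin}$ when a bounded clock has $\bar w=\bar\tau$. We assume this from now on.

**Beliefs.** Let $p_k\in\Delta$ be the conditional law of $x_k$ given the observed history. It is updated by $p\mapsto pM_u(y)/|pM_u(y)|$, with $p$ left unchanged if the denominator is zero. Extend $G(\cdot,u)$ and $\bar\tau(\cdot,u)$ linearly to $\Delta$, and put $\hat s_n=\sum_{k<n}\bar\tau(p_k,u_k)$.

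The sum $\sum_{k<n}w(u_k,y_{k+1})$ differs from $s_n$ by a martingale in the full filtration. It differs from $\hat s_n$ by a martingale in the observed filtration. Both martingales have bounded increments, so

$$E_\sigma|s_n-\hat s_n|=O(\sqrt n)\ \text{ uniformly in }\sigma,\qquad s_n-\hat s_n=o(n)\ \text{ a.s.}\tag{A·6}$$

For continuous $f$ on $\Delta$, extended by positive homogeneity, the expected value of $f$ at the next belief is

$$Pf(p,u)=\int f(pM_u(y))\,\lambda(dy).$$

This function is continuous by dominated convergence.

Let $\Phi(p)$ be the value $J_{\rm fin}$ for the initial law $p$. By (A·5), $\Phi$ is a supremum of linear functions with coefficients in $[0,1]$. It is therefore Lipschitz, and for each $\epsilon$ a finite set of controllers contains an $\epsilon$-optimal one for every $p$. A finite-state controller can play $u$, observe $y$, and pass to the best member of that set. Hence

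$$P\Phi(p,u)\le\Phi(p).\tag{A·7}$$

**Lemma 3:** Let $m$ be a finite measure on $\Delta\times\mathcal U$ with $\int Pf\,dm=\int f\,dm$ for all continuous $f$ on $\Delta$. Then $\int G\,dm\le\int\bar\tau\,\Phi\,dm$.

*Proof:* Normalize $m$, and write $m(dp,u)=m_0(dp)\mu(u\mid p)$. Choose actions by $\mu$ and update $p_k$ by the formula above. Then $(p_k,x_k)$ is a Markov chain, defined from every starting pair $(p,i)$. Under the initial law $m_0(dp)\,p(i)$, both $(p_k,x_k)$ and $(p_k)$ are stationary Markov chains.

We use the ergodic theorem in the following form [16]. For a stationary Markov chain $(z_k)$ and bounded $f$, the averages of $f(z_k)$ converge almost surely to a function $f^*(z_0)$ of the initial state, and $f^*(z_k)=f^*(z_0)$ almost surely.

Averaging out the actions changes the sums below only by martingales with bounded increments. The theorem and (A·6) thus give

$$\frac1n\sum_{k<n}G_k\to G^*(p_0,x_0),\qquad\lim_n\frac{s_n}n=\lim_n\frac{\hat s_n}n=\tau^*(p_0)\ge\nu_0.\tag{A·8}$$

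The clock has made $\tau^*$ a function of $p_0$ alone. Put $\gamma=G^*/\tau^*\in[0,1]$. Then $\gamma(p_k,x_k)$ is almost surely constant in $k$. We claim that

$$\Phi(p)\ge\sum_ip(i)\gamma(p,i)\qquad\text{for }m_0\text{-almost every }p.\tag{A·9}$$

*Step 1: labels.* Fix $\epsilon\in(0,1)$. Give $p$ the label $\ell(p)\in[0,1]^N$, where $\ell(p)_i=\epsilon\lfloor\gamma(p,i)/\epsilon\rfloor$ if $p(i)>0$, and $\ell(p)_i=0$ otherwise. Let $\mathcal L$ be the finite set of labels that have positive $m_0$-probability. Redefine $\ell(\cdot)$ on a null set so that it takes values in $\mathcal L$.

Under the stationary law, $\ell(p_k)_{x_k}$ is almost surely constant in $k$. For each $\ell\in\mathcal L$, choose a belief $p^\ell$ with label $\ell$, outside the null set just mentioned, such that this constancy and (A·8) hold almost surely from $(p^\ell,i)$ whenever $p^\ell(i)>0$. For one sufficiently large $n$, every starting pair $(p^\ell,i)$ satisfies

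$$\ell(p_n)_{x_n}\ge\ell_i\ \text{ a.s.},\qquad E\sum_{k<n}\big[G_k-(\ell_i-\epsilon)\bar\tau_k\big]>0.\tag{A·10}$$

Indeed, if $p^\ell(i)>0$, the expectation divided by $n$ has a limit of at least $\epsilon\nu_0$. If $p^\ell(i)=0$, then $\ell_i=0$ and both statements are trivial.

*Step 2: finitely many beliefs.* For $0\le d\le n$ and a starting pair $(p,i)$, consider the three numbers

$$E_{p,i}\sum_{k<d}G_k,\qquad E_{p,i}\,s_d,\qquad\operatorname{ess\,inf}_{p,i}\ \ell(p_d)_{x_d}.$$

They are bounded and measurable in $p$, and the third takes finitely many values. For each $d$, partition $\Delta$ into finitely many measurable cells on which, for every $i$, the first two vary by at most $\eta$ and the third is constant. Pick a representative of each cell.

Modify the $n$-step procedure as follows. Whenever an update leaves $d\ge1$ steps to go, replace the belief by the representative of its cell in the $d$th partition. Condition on the first transition and use induction on $d$. This shows that the modified $d$-step procedure, from any $(p,i)$, has the same third number as the original, and that its first two numbers are within $d\eta$ of the original ones. For small $\eta$, the modified procedure therefore still satisfies (A·10).

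*Step 3: the controller.* Run the modified procedure from $p^\ell$. When it ends, compute the label $\ell'$ of the last belief, restart from $p^{\ell'}$, and continue in this way. This is a finite-state controller.

Suppose that the initial hidden state is $i$. By the first part of (A·10), at the start of every block the coordinate of the current label at the current hidden state is at least $\ell_i$. By the second part, the sum of $G_k-(\ell_i-\epsilon)\bar\tau_k$ over each block has positive conditional mean given the past. The strong law for bounded martingale differences, with (A·5), shows that the average reward from $i$ is at least $\ell_i-\epsilon$.

Thus $\Phi(p)\ge\sum_ip(i)\ell_i-\epsilon$ for all $p\in\Delta$ and $\ell\in\mathcal L$. Take $\ell=\ell(p)$ and let $\epsilon\to0$ along a sequence. This proves (A·9).

*Step 4: integration.* By (A·7), $\Phi(p_k)$ is a bounded supermartingale, so it converges almost surely. Being also stationary, it is almost surely constant in $k$. Therefore

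$$\int\bar\tau\,\Phi\,dm=\lim_nE\Big[\Phi(p_0)\frac{\hat s_n}n\Big]=E[\Phi(p_0)\tau^*(p_0)]\ge E[\gamma(p_0,x_0)\tau^*(p_0)]=\int G\,dm.\qquad\square$$

To finish the theorem, start from the given initial law $p$. For each $\beta$, take a policy within $\beta$ of the supremum in (A·1). Define

$$\Pi_k=\prod_{j<k}\big(1-\beta\bar\tau(p_j,u_j)\big),\qquad m_\beta=E\sum_{k\ge0}\beta\,\Pi_k\,\delta_{(p_k,u_k)}.$$

These measures have four properties.

1. Since $\beta\bar\tau(p_k,u_k)\Pi_k=\Pi_k-\Pi_{k+1}$, we have $\int\bar\tau\,dm_\beta=1$. The total mass of $m_\beta$ thus lies in $[1/\nu,1/\nu_0]$.

2. By (A·6) and the truncation argument of Lemma 1(b), replacing the product in (A·1) by $\Pi_k$ changes the expectation by $o(1)$. Conditioning on the observed history and $u_k$ then gives $\int G\,dm_\beta\to V_0$.

3. The variable $\Pi_{k+1}$ is determined by the observed history up to $u_k$. By (A·7),
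$$E[(\Pi_k-\Pi_{k+1})\Phi(p_k)]\le E[\Pi_k\Phi(p_k)]-E[\Pi_{k+1}\Phi(p_{k+1})].$$
Summing over $k$ gives $\int\bar\tau\,\Phi\,dm_\beta\le\Phi(p)$.

4. For continuous $f$, summation by parts gives
$$\Big|\int(Pf-f)\,dm_\beta\Big|=\beta\Big|E\sum_k\Pi_k\big(f(p_{k+1})-f(p_k)\big)\Big|\le2\beta\|f\|.$$

The space $\Delta\times\mathcal U$ is compact, so $m_\beta$ has a weak limit $m$ along some sequence $\beta\to0$. By property 4, Lemma 3 applies to $m$. Properties 2 and 3 now yield

$$V_0=\int G\,dm\le\int\bar\tau\,\Phi\,dm\le\Phi(p)=J_{\rm fin}.\qquad\square$$

## Appendix C: Proof of Theorem 3

All our examples share one frame. Fix an integer $K\ge2$. The state has three components.

- The *type* $\omega$ is uniform on $\{1,\dots,K\}$ and never changes. It affects neither the observations nor the transitions of the other components.
- The *phase* lies in $\{1,\dots,K\}$, starts at 1 and is observed.
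- An auxiliary component starts at the value *idle*.

The action *work* leaves the state unchanged. If it is played while idle and the phase equals $\omega$, it lasts time $c$ and has reward rate 1. Every other step lasts time 1 and has reward rate 0.

A constant clock shows that $\rho\le c$. The mean of a clock cannot depend on $\omega$, so $\rho=c$. Under any policy, the sequence of actions, phases and auxiliary components is independent of $\omega$.

**Lemma 4:** $J_{\rm fin}\ge1/K$. If the phase is almost surely eventually constant under $\sigma$, then $J(\sigma)\le1/K$.

*Proof:* Working forever earns $1/K$. For the second claim, the final phase equals $\omega$ with probability $1/K$, and otherwise the total reward is finite. □

A *gate* is a pair of functions $f_+,f_-$ on the words over a finite alphabet, each computed by a finite automaton with nonnegative rational weights:

$$f_\pm(\xi)=\alpha_\pm A_\pm(\xi_1)\cdots A_\pm(\xi_{|\xi|})\,\zeta_\pm.$$

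A gate defines a model within the frame. The auxiliary component is *idle*, an absorbing *trap*, or a state of one of the two automata. Choose a rational $\kappa\in(0,1)$ small enough that the probabilities below sum to at most one from every state.

- From idle, the action *begin* enters the automata with probabilities $\kappa\alpha_+$ and $\kappa\alpha_-$.
- Each letter is an action. Inside an automaton it moves according to $\kappa A_\pm(\text{letter})$.
- In the $+$ automaton, the action *end* succeeds with probabilities $\kappa\zeta_+$. Success advances the phase cyclically and returns to idle. In the $-$ automaton, *end* leads to the trap with probabilities $\kappa\zeta_-$.

In each case the remaining probability goes to idle. All other state-action pairs leave the state unchanged. The observation consists of the phase and of whether the auxiliary component is idle, the trap, or neither.

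A *trial* with the word $\xi$ plays *begin*, the letters of $\xi$, and *end*, stopping early if it returns to idle. It succeeds with probability $\kappa^{|\xi|+2}f_+(\xi)$ and is trapped with probability $\kappa^{|\xi|+2}f_-(\xi)$.

**Lemma 5:** Suppose there are words $\xi^{(m)}$ of length $O(m^3)$ with $f_+(\xi^{(m)})\ge1$ and $f_-(\xi^{(m)})\le2^{-m}f_+(\xi^{(m)})$. Then $J^*\ge c/(c+K-1)$.

*Proof:* Proceed in stages $s=s_0,s_0+1,\dots$. In stage $s$, work $L_s=\lceil2^{\sqrt s}\rceil$ times. Then repeat trials with $\xi^{(m_s)}$, where $m_s=\lceil s^{1/7}\rceil$, until one succeeds or is trapped.

The probability of ever being trapped is at most $\sum_{s\ge s_0}2^{-m_s}$, which tends to zero as $s_0\to\infty$. The expected number of decisions spent on trials in stage $s$ is at most $2^{O(s^{3/7})}$. By Markov's inequality and the Borel–Cantelli lemma, that number is almost surely $o(L_s)$.

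Suppose that the trap is avoided. Since $L_{s+1}/L_s\to1$, work in each phase takes a limiting fraction $1/K$ of all decisions. For every type, $R(T)/T$ therefore tends to $c/(c+K-1)$. Let $s_0\to\infty$. □

*Proof of Theorem 3(a):* Let the auxiliary component always be idle. Add one action that changes phase $j$ to $\min(j+1,K)$. By Lemma 4, $J^*=J_{\rm fin}=1/K$.

For the discounted problem, fix $d>0$ and work $\lfloor d/\beta\rfloor$ times in each phase in turn. Type $\omega$ earns at rate 1 on an interval whose endpoints, multiplied by $\beta$, tend to $(\omega-1)d$ and $(\omega-1)d+cd$. Hence

$$\frac{V_0}{J^*}\ge\sum_{\omega=1}^Ke^{-(\omega-1)d}(1-e^{-cd})=(1-e^{-Kd})\,\frac{1-e^{-cd}}{1-e^{-d}}.$$

With $d=K^{-1/2}$, the right side tends to $c$ as $K\to\infty$. □

*Proof of Theorem 3(b):* Use the one-letter gate with $f_+(\xi)=1$ and $f_-(\xi)=2^{-|\xi|}$. By Lemma 5, $J^*\ge c/(c+K-1)$.

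Fix a finite-state controller, and consider the finite Markov chain of memory and state. Suppose that a recurrent class contained a successful trial. From the idle state at which this trial begins, the same actions, memory states and observations up to the action *end* also have positive probability inside the $-$ automaton. That path can end in the absorbing trap, which contradicts recurrence.

The phase is thus eventually constant, and $J_{\rm fin}=1/K$ by Lemma 4. Hence $J^*/J_{\rm fin}\ge cK/(c+K-1)$, which tends to $c$. □

## Appendix D: Proof of Theorem 4

Let FIN be the set of indices $e$ for which the $e$th recursively enumerable set is finite. It is $\Sigma_2^0$-complete. By the limit lemma, its indicator is not the pointwise limit of a computable sequence [17].

The reduction builds a gate that can be crossed quickly and with small risk if $e\in{\rm FIN}$. Otherwise there are very long periods during which the risk cannot be lowered.

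**Lemma 6:** From $e$ one can compute a gate with the following properties.

(i) If $e\in{\rm FIN}$, the hypothesis of Lemma 5 holds.

(ii) If $e\notin{\rm FIN}$, there are infinitely many $n$ such that $f_-(\xi)\ge2^{-n}f_+(\xi)$ for all words with $|\xi|\le2^{4^n}$.

*Proof:* We use deterministic counter programs. The control state and the set of zero counters determine an instruction. The instruction selects the next control state. It also sets each counter either to zero or to the old value of some counter plus $-1$, $0$ or $1$, never producing a negative value.

Such programs simulate Turing machines [18]. From $e$ we can therefore compute a nonhalting program $\mathsf E$, started with zero counters, that visits a marked control state finitely often if and only if $e\in{\rm FIN}$.

*The program to be checked.* Construct a program $\mathsf C$ that runs in *laps* between visits to a home control state. A lap starts with a main counter equal to some $n$ and all other counters zero. It has three parts.

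1. In $O(n+1)$ steps, simulate $n$ steps of $\mathsf E$. Record the last step $j\le n$ at which $\mathsf E$ was marked, with $j=0$ if there is none.
2. Run a delay computation that depends only on $j$ and takes more than $2^{4^j}$ steps.
3. Return home.

Every instruction that enters the home state adds one to the main counter and sets the others to zero. All other instructions preserve the main counter.

*The gate.* Encode a configuration of $\mathsf C$ by a header letter followed by the counters in unary, with a different letter for each counter. The header names the control state and the set of zero counters. The last header of a word carries a flag. Call a sequence of configurations *well formed* if:

- each header agrees with the counters that follow it;
- the control states follow the instructions, and counters that an instruction sets to zero are zero;
- the first configuration is home with all counters zero, and the last is home.

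These conditions define a regular language. Set $f_\pm=0$ outside it.

In a well-formed word, each remaining assignment gives a *test* $(a,b)$. Here $a\ge0$ is the value prescribed by the instruction, and $b$ is the value written in the next configuration. For a well-formed word with $r$ laps, define

$$f_+=\prod_{\rm tests}4^{a+b},\qquad f_-=2^{-r}\prod_{\rm tests}\frac{16^a+16^b}2.$$

Both functions are computed by weighted automata. For $f_+$, every letter contributes a factor determined by that letter and the last two headers. For $f_-$, the automaton also chooses, at each header, one of the two summands of each test that starts there. It remembers these choices until it has read the next configuration. Only boundedly many tests are open at once, and summing over the choices gives the product.

For an integer $d$, the number $(4^d+4^{-d})/2$ is at least $2^{|d|}$, and it equals 1 when $d=0$. Therefore

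$$\frac{f_-}{f_+}\ge2^{-r+\sum_{\rm tests}|a-b|},\tag{A·11}$$

with equality for a correct computation.

*Property (i).* Let $\xi^{(m)}$ encode the first $m$ laps of $\mathsf C$. If $e\in{\rm FIN}$, then $j$ is bounded. The lap with main counter $n$ has $O(n+1)$ configurations, each of length $O(n+1)$, so $|\xi^{(m)}|=O(m^3)$. For this word, $f_+\ge1$ and $f_-=2^{-m}f_+$.

*Property (ii).* Let $\mathsf E$ be marked at step $n$, and let $\xi$ be well formed with $|\xi|\le2^{4^n}$. Consider a lap of $\xi$ in which the main counter goes from $n'$ to $n''$. Let $D$ be the sum of $|a-b|$ over its tests. The tests on the main counter give $n''\ge n'+1-D$. We claim that

$$\min(n'',n)-\min(n',n)\ge1-D.\tag{A·12}$$

If $n'<n$, this follows because $n'+1-D\le n$. If $n'\ge n$, a correct lap would have $j\ge n$ and would be longer than $\xi$. So $D\ge1$, and $\min(n'',n)\ge n+1-D$, which again gives (A·12).

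Summing (A·12) over the laps yields $r-\sum|a-b|\le n$. Now apply (A·11). □

**Lemma 7:** If a gate satisfies the conclusion of Lemma 6(ii), its model has $J^*=1/K$.

*Proof:* Fix a policy $\sigma$ and one of the infinitely many $n$. Suppose that *end* is played inside an automaton at a decision with index below $2^{4^n}$. Let $\xi$ consist of the letters played since the automata were last entered. Given the observed history, the probabilities of success and of trapping are proportional to $f_+(\xi)$ and $f_-(\xi)$. The first is thus at most $2^n$ times the second.

Trapping happens at most once. Hence the expected number of successes among these decisions is at most $2^n$.

Consider the disjoint intervals of decision indices $[2^{ln},2^{(l+1)n})$, for $0\le l<\lfloor4^n/n\rfloor$. One of them, say $[S,T)$ with $T=2^nS$, contains a success with probability at most

$$\epsilon_n=\frac{2^n}{\lfloor4^n/n\rfloor}.$$

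Every decision takes at least one unit of time, so only decisions with index below $T$ contribute to $R(T)$. Those with index below $S$ contribute at most $cS$. The rest contribute nothing unless the phase at decision $S$ equals $\omega$ or a success occurs in $[S,T)$. Consequently,

$$\frac{E_\sigma R(T)}T\le c\,2^{-n}+\frac1K+\epsilon_n.$$

As $n\to\infty$, we have $T\to\infty$ and $\epsilon_n\to0$. Thus $J(\sigma)\le1/K$. Lemma 4 gives the reverse inequality for $J^*$. □

We can now prove the theorem. Algorithm 1 converges to $V_0$, and $J^*\le V_0\le cJ^*$ by Theorem 2. It therefore has factor $c$.

Suppose that some scheme has factor $c'<c$. Choose $K$ and a rational $\vartheta$ such that

$$\frac{c'}K<\vartheta<\frac c{c+K-1}.$$

By Lemmas 5–7, from $e$ we can compute a model in $\mathcal M_c$ with

$$J^*\ge\frac c{c+K-1}\ \text{ if }e\in{\rm FIN},\qquad J^*=\frac1K\ \text{ if }e\notin{\rm FIN}.\tag{A·13}$$

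On this model, $\Pr(\hat J_n>\vartheta)$ converges to the indicator of $e\in{\rm FIN}$. The scheme halts almost surely, so this probability can be computed within $1/n$ by enumerating its finite sequences of coin tosses. Rounding the result gives a computable sequence that converges to the indicator of FIN, a contradiction.

Formula (A·13) also proves that the threshold problem is $\Sigma_2^0$-hard. For membership in $\Sigma^0_2$, note that the policies form a compact product of simplices, and that $E_\sigma R(T)$, for integer $T$, is a polynomial with rational coefficients in finitely many coordinates of $\sigma$. Since $R$ is 1-Lipschitz, integer horizons suffice in (1). By compactness, $J^*>\vartheta$ is equivalent to the following statement:

> There are a rational $\vartheta'>\vartheta$ and an integer $T_0$ such that, for every integer $T_1$, some policy satisfies $E_\sigma R(T)\ge\vartheta'T$ for all integers $T\in[T_0,T_1]$.

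For fixed $\vartheta'$, $T_0$ and $T_1$, the last condition is a finite system of polynomial inequalities, which is decidable by Tarski's theorem. The statement is therefore $\Sigma_2^0$. □
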